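# The Worst-Case Hölder Exponent of the Truncated Moment Problem and Its Discrete Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for discretized distributionally robust optimization rest on error bounds, which estimate the Wasserstein distance to a moment ambiguity set by the violation of the moment conditions. We determine how weak such a bound can be when no regularity condition is imposed. Let the support be a compact basic semialgebraic subset of $\mathbb R^d$ with nonempty interior, and prescribe all moments up to degree $n$. Let $\alpha_n$ be the supremum of the Hölder exponents valid for every feasible moment vector, with a constant that may depend on that vector. On the line, $\alpha_n=1/2$ for $n\ge2$. We prove that, for large even $n$, the quantity $\log(1/\alpha_n)$ has exact order $n$ when $d=2$, and exact order $n^{d-1}\log n$ for each fixed $d\ge3$. In the plane, the exponential loss occurs for an atomic measure that is uniquely determined by its moments. The same orders govern the worst-case convergence exponent of discrete approximation with a moment tolerance proportional to the mesh size.

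**AMS subject classifications:** 90C15, 90C31, 44A60, 14P10

**Key words:** Hölder error bound, truncated moment problem, Wasserstein metric, discrete approximation, distributionally robust optimization.

## 1. Introduction

A decision maker often knows some moments of an uncertain vector but not its distribution. Distributionally robust optimization (DRO) then guards against all distributions that agree with this information [5]. When the resulting problem has no tractable dual, it is common to replace the support by finitely many points. This perturbs the moments, and so does estimating them from data. In both cases one needs to know whether a distribution that almost satisfies the moment conditions is close to one that satisfies them exactly.

Under Slater type conditions the answer is a linear bound, as in Hoffman's lemma [14]. See Sun and Xu [21] and Zhang *et al.* [23] for the total variation metric, and Liu *et al.* [15] for the Wasserstein metric. Rates for semidefinite relaxations are available under dual attainment [11].

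Liu, Yuan and Zhang [16] set out to remove all regularity conditions, and [16, Theorem 3.3] states a linear Wasserstein bound for Lipschitz moment functions on a compact set. That statement needs a further hypothesis. On $[-1,1]$, the conditions $\mathbb E[\xi]=0$ and $\mathbb E[\xi^2]\le0$ single out $\delta_0$. The measure $(\delta_s+\delta_{-s})/2$ lies at distance $s$ from it and has residual $s^2$. The question is therefore which Hölder exponent survives without regularity.

Known results suggest a mild loss. For measures with at most about $n/2$ atoms, moments of degree $n$ give exponents of order $1/n$, even with uniform constants [8, 22]. Stronger stability holds in the presence of a nondegenerate dual certificate [9]. For systems of polynomial inequalities in a fixed dimension, the reciprocal of the exponent is polynomial in the degree [1]. Exponentially small exponents do occur for specially designed linear matrix inequalities [20]. In the classical truncated moment problem, however, there are no constraints to design, because all moments up to degree $n$ are prescribed. To our knowledge, its worst-case exponent has not been determined in any dimension above one.

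Our results concern a fixed compact basic semialgebraic support with nonempty interior. The multiplicative constants may depend on the prescribed moments. The contributions are as follows.

- In the plane, every feasible truncated moment problem of degree $n$ has an error bound with exponent $2^{-O(n)}$ (Theorem 3.2). For every even $n\ge8$, some measure with at most $n^2/4$ atoms is determined by its moments and admits no exponent above $2^{-\lfloor n/8\rfloor}$ (Theorem 3.3).

- In each dimension $d\ge3$, the worst-case exponent is $n^{-\Theta(n^{d-1})}$ for large even $n$ (Proposition 3.1 and Theorem 3.4). The base changes from a constant to $n$ for a geometric reason. In the plane, isolated atoms essentially impose independent conditions on polynomials. In higher dimensions they can force zeros of high order elsewhere.

- These orders carry over to discretized ambiguity sets and DRO optimal values when the moment tolerance is proportional to the mesh size. The lower bounds hold for every sufficiently fine choice of discretization points (Theorem 4.1).

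Several ingredients come from earlier work. The reduction in Section 3.1 is facial reduction [4], known for moment problems as the core variety iteration [3, 7]. Composing one estimate per step, and testing sharpness by a chain of amplifications, follows Sturm [20]. Cayley–Bacharach relations [10] and grids of atoms have been used to study nonnegative polynomials and Carathéodory numbers [2, 6]. The new work lies in Sections 3.2–3.4.

We use the following notation. The real polynomials on $\mathbb R^d$ of degree at most $m$ form the space $\Pi_m$. The complex zero set of polynomials is $V(\cdot)$, and $[t^i]f$ is the coefficient of $t^i$ in $f$. The Euclidean distance from $\xi$ to $S$ is $d(\xi,S)$, with $d(\xi,\emptyset)=\infty$. We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on all fixed data, including $n$ and the moments. The named constants $c_1,C_0,C_1$ depend only on the support set.

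## 2. Wasserstein metric and algebraic tools

The following assumption is in force throughout.

**Assumption 2.1.** The set $\Xi=\{\xi\in\mathbb R^d:g_1(\xi)\ge0,\dots,g_l(\xi)\ge0\}$ is compact and has nonempty interior, and the $g_i$ are nonzero polynomials. We put $D:=\sum_i\deg g_i$.

**Definition 2.1.** Let $\mathscr P(\Xi)$ be the set of probability measures on $\Xi$. The Wasserstein metric is
$$\mathsf{dl}_{\rm W}(P,Q):=\sup\{\mathbb E_P[g]-\mathbb E_Q[g]:g\text{ is 1-Lipschitz}\}.$$
The induced Hausdorff distance is denoted by $\mathbb H_{\rm W}$.

We need three known facts. The first is an effective Łojasiewicz inequality [1, Theorem 2].

**Lemma 2.1.** *There is $C_0\ge1$ with the following property. Let $e\ge1$, and suppose that $p_1,\dots,p_k\in\Pi_e$ have a nonempty common zero set $S$ in $\Xi$. Then*
$$d(\xi,S)^{L(e)}\lesssim\sum_i|p_i(\xi)|\quad\text{on }\Xi,\qquad L(e):=(e+1)^{C_0}.$$

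The second is a form of the classical theorem on adjoint curves.

**Lemma 2.2.** *Let $\mathcal C$ be a reduced complex projective plane curve of degree $\delta$, and let $E\subset\mathcal C\cap\mathbb R^2$ be finite. Suppose that each irreducible component, of degree $e$ say, contains fewer than $(m-\delta+3)e$ points of $E$ that are smooth points of $\mathcal C$. Then the evaluation map $\Pi_m\to\mathbb R^E$ is onto.*

*Proof.* Let $\nu:\tilde{\mathcal C}\to\mathcal C$ be the normalization and $\Delta$ the conductor divisor. The canonical bundle of $\tilde{\mathcal C}$ is $\nu^*\mathcal O(\delta-3)(-\Delta)$; see [19]. Let $B$ be the sum of the smooth points in $E$. Then $\mathcal J=\nu_*\mathcal O(-\Delta-B)$ is the ideal sheaf of a finite subscheme of $\mathcal C$ containing $E$.

By hypothesis, $\nu^*\mathcal O(m-\delta+3)(-B)$ has positive degree on every component. Serre duality gives $H^1(\mathcal J(m))=0$, so sections of $\mathcal O_{\mathcal C}(m)$ take arbitrary values on $E$. On a plane curve every such section comes from a form of degree $m$. Taking real parts finishes the proof. □

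The third is the theorem of Hartshorne and Hirschowitz [13]. Its last assertion follows from the first by Castelnuovo–Mumford regularity [17, Lecture 14].

**Lemma 2.3.** *Let $d\ge3$ and $J(m+1)\le\binom{m+d}{d}$. Every $J$-tuple of lines in a nonempty Zariski open set of such tuples in projective $d$-space has the following properties. The lines are disjoint, and the restrictions to them of a form of degree $m$ can be prescribed arbitrarily and independently. Their union is cut out by forms of degree $m+1$.*

## 3. Hölder stability of moment ambiguity sets

Consider a nonempty ambiguity set
$$\mathcal P:=\{P\in\mathscr P(\Xi):\mathbb E_P[\psi_{\rm E}]=\mu_{\rm E},\ \mathbb E_P[\psi_{\rm I}]\le\mu_{\rm I}\},\tag{3.1}$$
where the components of $\psi=(\psi_{\rm E},\psi_{\rm I})$ belong to $\Pi_n$. Its residual is
$$\operatorname{res}(P):=\|\mathbb E_P[\psi_{\rm E}]-\mu_{\rm E}\|+\|(\mathbb E_P[\psi_{\rm I}]-\mu_{\rm I})_+\|.$$
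We call $\alpha\in(0,1]$ *admissible* if
$$\mathsf{dl}_{\rm W}(P,\mathcal P)\lesssim\operatorname{res}(P)^\alpha,\qquad\forall P\in\mathscr P(\Xi).$$

The system is *complete* if $\psi_{\rm E}$ lists all monomials of degree at most $n$ and there are no inequalities. This is the truncated moment problem. Let $\alpha_n$ be the supremum of the exponents that are admissible for every feasible complete system of degree $n$ on $\Xi$. Our main result is the following.

**Theorem 3.1.** *Under Assumption 2.1, there are $c_1,C_1>0$ such that:*

*(i) if $d=1$ and $n\ge2$, then $\alpha_n=1/2$;*

*(ii) if $d=2$ and $n\ge8$ is even, then*
$$\lfloor n/8\rfloor\le\log_2(1/\alpha_n)\le C_1n;$$

*(iii) if $d\ge3$ and $n$ is even and sufficiently large, then*
$$c_1n^{d-1}\log n\le\log(1/\alpha_n)\le C_1n^{d-1}\log n.$$

*The upper bounds in (ii) and (iii) hold for all $n\ge2$.*

Part (i) is elementary and is included for comparison. The proof occupies the rest of this section.

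### 3.1. Reduction of the support set

Write $\mu=(\mu_{\rm E},\mu_{\rm I})$ and $\mathcal K:=\{\lambda^T(\psi-\mu):\lambda_{\rm I}\ge0\}$. Each $p\in\mathcal K$ satisfies $\mathbb E_P[p]\lesssim\operatorname{res}(P)$. For a complete system and any $P^*\in\mathcal P$,
$$\mathcal K=\{p\in\Pi_n:\mathbb E_{P^*}[p]=0\}.\tag{3.2}$$

A *certificate* on a set $S$ is an element of $\mathcal K$ that is nonnegative on $S$. Some certificate has the smallest zero set in $S$: take the sum of finitely many certificates that span all of them.

Put $S_0:=\Xi$. As long as some certificate on $S_{j-1}$ does not vanish identically there, choose a certificate $p_j$ with the smallest zero set and put $S_j:=S_{j-1}\cap V(p_j)$. By induction, every member of $\mathcal P$ is supported on $S_j$.

**Lemma 3.1.** *(a) If $S_{j-1}\setminus S_j$ is finite, the process stops at $S_j$.*

*(b) The process stops at some $S_k$ with $k\le(n+1)^{d-1}+1$.*

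*(c) For all $P\in\mathscr P(\Xi)$, we have $\mathsf{dl}_{\rm W}(P,\mathcal P)\lesssim\mathbb E_P[d(\xi,S_k)]+\operatorname{res}(P)$.*

*Proof.* Part (a). If $p$ is a certificate on $S_j$, then $Mp_j+p$ is a certificate on $S_{j-1}$ for large $M$. By minimality it vanishes on $S_j$, and hence so does $p$.

Part (b). Sum the numbers $(n+1)^{\dim X-1}\deg X$ over the positive-dimensional irreducible components $X$ of $V(p_1,\dots,p_j)$. For $j=0$ the sum is $(n+1)^{d-1}$. If $S_{j-1}\setminus S_j$ is infinite, then $p_j$ cuts some such component properly. By Bézout's theorem, that component is replaced by components of dimension one less and total degree at most $n\deg X$. The sum therefore drops by at least one. Now use (a).

Part (c). Let $\mathcal M:=\operatorname{conv}\psi(S_k)$ and $\mathcal D:=\{y:y_{\rm E}=\mu_{\rm E},\ y_{\rm I}\le\mu_{\rm I}\}$. If $\mathcal D$ missed the relative interior of $\mathcal M$, a hyperplane not containing $\mathcal M$ would separate the two sets [18, Theorem 20.2]. This would give a certificate not vanishing on $S_k$. Hence some $y_0\in\mathcal D$ is the center of a relative ball in $\mathcal M$ of radius $\delta>0$.

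Let $P\in\mathscr P(S_k)\setminus\mathcal P$ and $y=\mathbb E_P[\psi]$. Hoffman's lemma gives $y'\in\mathcal D\cap\operatorname{aff}\mathcal M$ with $a:=\|y'-y\|\lesssim\operatorname{res}(P)$. Choose $Q\in\mathscr P(S_k)$ with $\mathbb E_Q[\psi]=y_0+\delta(y'-y)/a$. The mixture $(\delta P+aQ)/(\delta+a)$ has moment vector $(\delta y'+ay_0)/(\delta+a)\in\mathcal D$, and its distance from $P$ is $O(a)$. For general $P$, first move its mass to nearest points of $S_k$. □

**Proposition 3.1.** *For every feasible system (3.1), the exponent $L(n)^{-(n+1)^{d-1}-1}$ is admissible.*

*Proof.* By Lemma 2.1, for some $C>0$ the Lipschitz function $d(\cdot,S_j)^{L(n)}-Cp_j$ is nonpositive on $S_{j-1}$. It is therefore $\lesssim d(\cdot,S_{j-1})$ on $\Xi$. Integration and Jensen's inequality give
$$\big(\mathbb E_P[d(\xi,S_j)]\big)^{L(n)}\lesssim\operatorname{res}(P)+\mathbb E_P[d(\xi,S_{j-1})].\tag{3.3}$$
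The residual is bounded, so iteration and Lemma 3.1 prove the claim. □

This gives the upper bound in Theorem 3.1(iii). The same argument gives (i). For $d=1$, dividing $p_1$ by $(\xi-a)^2$ at a zero $a$ of order at least three preserves its sign and its zero set. By (3.2) the quotient is again a certificate. Thus the first step of (3.3) holds with $2$ in place of $L(n)$. The set $S_1$ is finite, so a second step holds with $1$ in place of $L(n)$. Comparing $\delta_a$ with $(\delta_{a-s}+\delta_{a+s})/2$, for an interior point $a$, shows that $1/2$ is best possible.

### 3.2. A stronger error bound in the plane

Let $d=2$, let the system be complete, and suppose $k\ge1$. We show that removing a curve of degree $e$ costs a power of $e+1$, independently of $n$, in all but a bounded number of steps.

For $1\le j\le k$, let $F_j$ be the product of the distinct irreducible real polynomials that have infinitely many zeros in $S_j$. By Bézout's theorem, $F_j$ divides $p_1,\dots,p_j$. Hence
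$$S_j=(\Xi\cap V(F_j))\cup E_j,\qquad E_j:=S_j\setminus V(F_j),$$
and $E_j$ is finite. Write
$$m_j:=n-\deg F_j,\qquad p_j=F_jh_j,\qquad F_{j-1}=G_jF_j\quad(j\ge2).$$
Then $h_j\in\Pi_{m_j}$, and $h_j$ is coprime to $G_j$ by the definition of $F_j$. By Lemma 3.1(a), $G_j$ is nonconstant for $2\le j<k$.

**Lemma 3.2.** *If $\deg F_j\ge2D$, then the evaluation map $\Pi_{m_j}\to\mathbb R^{E_j}$ is onto.*

*Proof.* An irreducible factor of $F_1$ that does not divide $g_1\cdots g_l$ has infinitely many smooth zeros in the interior of $\Xi$. Since $p_1\ge0$ there, its square divides $p_1$. Let $R$ be the product of the distinct irreducible factors of $p_1$ that do not divide $F_1$. Then
$$2\deg F_1-D+\deg R\le n.\tag{3.4}$$

Split $E_j$ into $E':=E_j\cap V(F_1)$ and $E'':=E_j\setminus V(F_1)$. The polynomial $F_1/F_j$ has degree $m_j-m_1$, vanishes on $E'$, and vanishes nowhere on $E''$. It therefore suffices to interpolate on $E'$ in degree $m_j$ and on $E''$ in degree $m_1$.

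Call a point of an irreducible curve $X$ *exceptional* if some $g_i$ vanishes there without vanishing identically on $X$. There are at most $D\deg X$ such points. Through a smooth, nonexceptional point of a real curve lying in $\Xi$ there passes an open real arc of the curve contained in $\Xi$.

We have $E''\subset V(R)$, and $\Xi\cap V(R)$ is finite. So every point of $E''$ that is smooth on $V(R)$ is exceptional. By (3.4), $m_1-\deg R\ge\deg F_1-D\ge D$. Lemma 2.2 thus applies to $E''$.

Next, $E'$ lies on $\mathcal C:=V(F_1/F_j)$. Let $X$ be a component of $\mathcal C$ of degree $e$. It is a component of $V(G_i)$ for some $2\le i\le j$. If $z\in E'\cap X$ is smooth on $\mathcal C$, then $F_i(z)\ne0$ and hence $h_i(z)=0$. Unless $z$ is exceptional, $h_i$ keeps its sign along the arc through $z$, so it meets $X$ at $z$ with multiplicity at least two. By Bézout's theorem, the number of points of $E'\cap X$ that are smooth on $\mathcal C$ is at most
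$$\tfrac12(m_i+D)e\le\tfrac12(n-D)e\le(n-\deg F_1)e=(m_j-\deg\mathcal C)e.$$
The first inequality uses $\deg F_i\ge2D$, and the second uses (3.4). Lemma 2.2 applies to $E'$ as well. □

This allows us to modify a certificate on the curve being removed without disturbing the isolated points.

**Lemma 3.3.** *Let $2\le j<k$, $\deg F_{j-1}\ge2D$ and $e:=\deg G_j$. Without changing $S_j$, we can choose $p_j$ so that $h_j$ has order at most $2e^2$ on every real branch of $V(G_j)$ centered in $\Xi$.*

*Proof.* Write $h=h_j$ and $m=m_j$, so that $m\ge e$. Let $\tilde{\mathcal C}$ be the normalization of the projective closure of $V(G_j)$. Viewed as a form of degree $m$, the polynomial $h$ has a divisor $B$ of degree $me$ on $\tilde{\mathcal C}$. Suppose that a real point $b\in\tilde{\mathcal C}$ over $\Xi$ has multiplicity greater than $2e^2$ in $B$.

For $0\le i\le2e^2$, let $\mathcal W_i$ consist of the forms of degree $m$, modulo $G_j$, that vanish on $B-ib$. If $h'\in\mathcal W_0$, then $h'/h$ is constant on each component. So $\dim\mathcal W_0\le e$. All forms of degree $m$ modulo $G_j$ make up a space of dimension $me-e(e-3)/2$. Counting conditions gives
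$$\dim\mathcal W_{2e^2}-\dim\mathcal W_0\ge2e^2-e(e-1)/2>e^2.$$

The dimension grows by at most one at each index, so it grows at some even index. The spaces are invariant under conjugation. Hence there is a real $h'\in\Pi_m$ such that $h'/h$ has a pole of even order, at most $2e^2$, at $b$, and no other pole. After a change of sign, $h'/h$ is bounded below on the compact real locus of $\tilde{\mathcal C}$. Moreover, $h'$ vanishes at every zero of $h$ on $V(G_j)$.

By Lemma 3.2, we may subtract an element of $G_j\Pi_{m_{j-1}}$ to make $h'$ vanish on $E_{j-1}$. Then $F_jh'$ vanishes on $S_j$, so it belongs to $\mathcal K$ by (3.2). All but finitely many points of $S_{j-1}\setminus S_j$ are smooth real points of $V(G_j)$. Thus, for large $M$, the polynomial $F_j(Mh+h')$ is a certificate on $S_{j-1}$ with zero set $S_j$. The order of $Mh+h'$ is smaller than that of $h$ at $b$, and equal to it at all other real points of $\tilde{\mathcal C}$. Finitely many repetitions prove the lemma. □

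**Theorem 3.2.** *If $d=2$, the exponent $2^{-C_1n}$ is admissible for every feasible complete system of degree $n$.*

*Proof.* For $k=0$ use Lemma 3.1(c). Otherwise define the Lipschitz functions
$$\Phi_j:=\min\{|F_j|,d(\cdot,E_j)\}.$$
The zero set of $\Phi_j$ in $\Xi$ is $S_j$, and Lemma 2.1 gives
$$d(\cdot,S_j)^{L(n)}\lesssim\Phi_j\lesssim d(\cdot,S_j)\quad\text{on }\Xi.\tag{3.5}$$

Call step $j$ *regular* if it satisfies the hypotheses of Lemma 3.3, and choose $p_j$ as in that lemma. Let $z$ be one of the finitely many zeros of $p_j$ on $\Xi\cap V(G_j)$. For points $\xi$ of this set near $z$, parametrization of the real branches gives
$$\Phi_j(\xi)^{2e^2}\lesssim\|\xi-z\|^{2e^2}\lesssim|h_j(\xi)|.$$
Also $\Phi_j\le|F_j|$. By compactness and the finiteness of $E_{j-1}$, there is $C>0$ such that
$$\varphi:=\Phi_j^{2e^2+1}-Cp_j\le0\quad\text{on }S_{j-1}.$$

The function $\varphi$ is Lipschitz, so $\varphi\lesssim d(\cdot,S_{j-1})$ on $\Xi$. Since $F_j$ divides $p_j$, we also have $\varphi\lesssim|F_j|$. Applying Lemma 2.1 to $G_j$ alone, we obtain
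$$\varphi\lesssim\min\{|F_j|,\ |G_j|^{1/L(e)},\ d(\cdot,E_{j-1})\}\lesssim\Phi_{j-1}^{1/(2L(e))}.$$
The last inequality uses $\min\{|F_j|,|G_j|\}\le|F_{j-1}|^{1/2}$. Jensen's inequality now yields
$$\big(\mathbb E_P[\Phi_j]\big)^{2e^2+1}\lesssim\operatorname{res}(P)+\big(\mathbb E_P[\Phi_{j-1}]\big)^{1/(2L(e))}.$$
A regular step thus divides the exponent by at most $2L(e)(2e^2+1)\le2^{(C_0+3)e}$.

The degrees of $F_1,\dots,F_{k-1}$ strictly decrease. Hence the regular steps are consecutive, and at most $2D+2$ steps are not regular. Use (3.3) for those steps, and (3.5) to enter and leave the regular range. Since $\sum_j\deg G_j\le n$, the total loss is at most $L(n)^{2D+3}2^{(C_0+3)n}$. Lemma 3.1(c) completes the proof. □

### 3.3. An unstable determinate measure in the plane

Complete systems are preserved by invertible affine changes of variables, and their residuals change by bounded factors. We may therefore construct examples in the whole space and then shrink them into the interior of $\Xi$.

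**Theorem 3.3.** *Let $d=2$, let $n\ge8$ be even, and put $\bar\alpha:=2^{-\lfloor n/8\rfloor}$. There is a set $S\subset\operatorname{int}\Xi$ of at most $n^2/4$ points whose uniform distribution $P^*$ is determined, among all measures on $\mathbb R^2$, by its moments up to degree $n$. For the associated complete system and every small $\varepsilon>0$, there is $P_\varepsilon\in\mathscr P(\Xi)$ with*
$$\operatorname{res}(P_\varepsilon)\le\varepsilon,\qquad\mathsf{dl}_{\rm W}(P_\varepsilon,\mathcal P)\ge\mathbb E_{P_\varepsilon}[d(\xi,S)]\gtrsim\varepsilon^{\bar\alpha}.\tag{3.6}$$

*Proof.* Write $\xi=(x,y)$ and $J:=\lfloor n/8\rfloor$. For $1\le j\le J$, *block $j$* is the union of the four lines $y=4j-3,\dots,4j$. For $0\le j\le J$, put
$$\pi_j(y):=\prod_{i=4j+1}^{4J}(i-y),\qquad m_j:=n-4(J-j),\qquad W_j:=\pi_j\Pi_{m_j}.$$
Thus $W_j$ consists of the elements of $\Pi_n$ that vanish on all blocks after $j$. In particular, $W_J=\Pi_n$.

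Let $q_j$ be monic of degree $m_j/2$ with simple real roots. For slopes $\sigma_j$ to be chosen below, put
$$Q_j(x,y):=q_j(x-\sigma_jy),\qquad f_j:=\pi_jQ_j^2\in W_j.$$
Let $Z_j$ be the zero set of $Q_j$ on block $j$, and let $S:=\bigcup_jZ_j$. Then $|S|\le2nJ\le n^2/4$.

*Step 1: uniqueness.* Let $P$ have the moments of $P^*$. Since $\deg\pi_0^2=8J\le n$, it is supported on the blocks. Suppose that it agrees with $P^*$ on the blocks before $j$. Then the restrictions of $P$ and $P^*$ to block $j$ give the same integrals on $W_j$. Testing with $f_j$ shows that the restriction of $P$ is supported on $Z_j$. In the coordinates $(x-\sigma_jy,y)$, this set is an $(m_j/2)\times4$ grid. Polynomials of degree $m_j/2+2\le m_j$ interpolate on it, so the weights agree too. By induction, $P=P^*$.

*Step 2: deforming one block.* Fix a point $z_j$ of block $j$ outside $Z_j$. Start from the counting measure $\nu_j$ of $Z_j$. Change the weights and the abscissae of its atoms, and add a mass $v$ at $z_j$. Collect these changes in a vector $\theta$ and call the result $\nu_j(\theta)$. For small $\theta$, it is a positive measure provided that $v\ge0$. Define
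$$T_j(\theta)f:=\int f\,d(\nu_j(\theta)-\nu_j),\qquad f\in\Pi_n.$$
This functional vanishes on $W_{j-1}$.

The derivative $T_j'(0)$ maps onto $(W_j/W_{j-1})^*$. Indeed, suppose that its range annihilates $\pi_jg$, where $g\in\Pi_{m_j}$. On each line of the block, $g$ has a double zero at every atom and is therefore a constant multiple of $Q_j^2$. The constant is the coefficient of $x^{m_j}$ in $g$, so it is the same on all four lines. It is zero because $g(z_j)=0$.

Next define
$$\ell_j(f):=\Delta^2_y\left[\frac1{\pi_j(y)}\operatorname{Res}_x\frac{f(x,y)}{Q_j(x,y)^2}\right].$$
Here $\operatorname{Res}_x$ is the sum of the finite residues, and $\Delta_y^2$ is the second difference at $y=4j-2,4j-1,4j$. This functional combines values and $x$-derivatives of $f$ on $Z_j$, and derivatives do occur. So $\ell_j=T_j'(0)\theta_j^0$ for a vector $\theta_j^0$ that has $v=0$ and moves at least one atom. For $f\in W_j$, expansion at infinity in the variable $x-\sigma_jy$ shows that the bracket is affine in $y$. Hence $\ell_j$ vanishes on $W_j$.

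By the implicit function theorem, for small $s\in\mathbb R$ and small $\Lambda\in(W_j/W_{j-1})^*$ there is
$$\theta=s\theta_j^0+O(s^2+\|\Lambda\|)\quad\text{with}\quad T_j(\theta)=\Lambda\ \text{ on }W_j.\tag{3.7}$$
The polynomial $f_j$ has double zeros on $Z_j$, and $f_j(z_j)>0$. Evaluating (3.7) at $f_j$ gives
$$v\,f_j(z_j)=\Lambda(f_j)-O(s^2+\|\Lambda\|^2).\tag{3.8}$$

*Step 3: coupling consecutive blocks.* We choose the slopes so that $\ell_j(f_{j+1})\ne0$ for $j<J$. Since $m_{j+1}=m_j+4$, the expression $\operatorname{Res}_w\big(q_{j+1}(w-a)^2/q_j(w)^2\big)$ is a polynomial in $a$ of degree five, with leading coefficient $-\binom{m_j+4}{5}$. Thus $\ell_j(f_{j+1})$ is a polynomial in $\sigma_{j+1}-\sigma_j$ whose coefficient of degree five is
$$-\binom{m_j+4}{5}\,\Delta_y^2\left[y^5\prod_{i=4j+1}^{4j+4}(i-y)^{-1}\right].$$
On $(0,4j+1)$, the bracket is a product of positive, increasing, strictly convex functions. Its second difference is positive. Hence all but finitely many values of $\sigma_{j+1}-\sigma_j$ will do.

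*Step 4: amplification.* Put $\varepsilon_j:=\varepsilon^{2^{-j}}$ and $\Lambda_0(f):=\varepsilon f(z_1)$. We construct $\theta_j$ and $\Lambda_j:=\Lambda_{j-1}-T_j(\theta_j)$ successively. Suppose that
$$\Lambda_{j-1}=0\ \text{ on }W_{j-1},\qquad\|\Lambda_{j-1}\|\lesssim\varepsilon_{j-1}\lesssim\Lambda_{j-1}(f_j),\tag{3.9}$$
as is the case for $j=1$. Apply (3.7) with $\Lambda=\Lambda_{j-1}$ and $s=\pm c\,\varepsilon_j$. If the constant $c>0$ is small enough, (3.8) gives $v\ge0$ for all small $\varepsilon$. Moreover, $\Lambda_j$ vanishes on $W_j$, and
$$\Lambda_j=-s\ell_j+O(\varepsilon_j^2).$$
For $j<J$, Step 3 lets us choose the sign of $s$ so that (3.9) holds at the next index.

At the end, $\Lambda_J=0$ on $\Pi_n$. The positive measure $\sum_j\nu_j(\theta_j)$ therefore has exactly the moments of $\sum_j\nu_j+\varepsilon\delta_{z_1}$. An atom of the last block has moved by an amount of order $\varepsilon_J=\varepsilon^{\bar\alpha}$. Normalizing the mass and rescaling $\varepsilon$ by a constant gives (3.6). □

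Theorems 3.2 and 3.3 prove Theorem 3.1(ii).

### 3.4. Dimension three and higher

Let $d\ge3$ and let $n$ be even and large. Put
$$\rho:=\Big\lfloor\frac n{50d^2}\Big\rfloor,\qquad J:=\rho^{d-1},\qquad m_0:=d\rho,\qquad K:=2m_0+5.$$
We build a chain of $J$ lines and a finite set off the chain. The finite set will force an amplification of order $K-1$ on each line after the first.

Write $\xi=(u,w)\in\mathbb R^{d-1}\times\mathbb R$. Choose $u^1,\dots,u^J$ close to the $J$ points of $\{1,\dots,\rho\}^{d-1}$, and $u^{J+1}$ close to the origin. Polynomials in $u$ of degree $m_0$ interpolate on these points, with coefficients bounded uniformly under small perturbations of the points. Define
$$v_j:=(u^j,(-1)^j),\qquad\gamma_j(t):=v_j+t(v_{j+1}-v_j),\qquad Y_j:=\gamma_j(\mathbb R),\qquad Y:=\bigcup_{j=1}^JY_j.$$

Lines $Y_j$ of which no two are consecutive depend on disjoint sets of vertices, and a general line meets both hyperplanes $w=\pm1$. Also $J(m_0+1)\le\binom{m_0+d}d$. We can therefore take the $u^j$ generic, so that Lemma 2.3 applies with $m=m_0$ to every such family of lines.

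For a polynomial $f$, write $f_j:=f\circ\gamma_j$. Let $\mathcal Y_m$ be the space of all tuples $(f_1,\dots,f_J)$ of univariate polynomials of degree at most $m$ with $f_j(1)=f_{j+1}(0)$ for $j<J$.

**Lemma 3.4.** *For $m\ge2m_0+2$, the restriction map $\Pi_m\to\mathcal Y_m$ is onto. Some nonnegative $\chi\in\Pi_{4m_0+4}$ has real zero set $Y$.*

*Proof.* Values at the vertices can be interpolated. It remains to realize multiples of $t(t-1)$ on one line $Y_j$, with zero on all the others. Divide the lines $Y_i$ with $|i-j|>1$ according to the parity of $i$. For each class, Lemma 2.3 gives an element of $\Pi_{m_0}$ that vanishes on the class and has any prescribed restriction to $Y_j$.

Multiply these two polynomials by affine functions that restrict to $t$ and $t-1$ on $Y_j$ and vanish on $Y_{j-1}$ and $Y_{j+1}$, where those lines exist. Multiply further by any element of $\Pi_{m-2m_0-2}$. The products span the required space.

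For $\chi$, take the sum of squares of real equations of degree $m_0+1$ for the odd lines, and multiply it by the corresponding sum for the even lines. □

Since $d\ge3$ and $n$ is large, there are integers $e_1,\dots,e_d$, with $e_d=2b$ even, such that
$$\sum_{i=1}^d(e_i-1)=n+K-1,\qquad25m_0\le\frac n{2d}\le e_i\le\frac{2n}5.\tag{3.10}$$

**Lemma 3.5.** *There are real polynomials $H_i=\xi_i^{e_i}+(\text{terms of lower degree})$, $1\le i\le d$, and a finite set $Z\subset\mathbb R^d\setminus Y$, such that $f\mapsto(f|_Z,(f_j\bmod t^K)_j)$ induces an isomorphism*
$$\mathcal A:=\mathbb R[\xi]/(H_1,\dots,H_d)\cong\mathbb R^Z\times\prod_{j=1}^J\mathbb R[t]/(t^K).$$

*Proof.* For $i<d$, subtract from $\prod_{a=1}^{e_i}(u_i-a)$ a small polynomial in $u$ of degree $m_0$, so that the result $H_i^0$ vanishes at $u^1,\dots,u^J$. If the $u^j$ are close enough to their grid points, these equations have $e_1\cdots e_{d-1}$ real nonsingular solutions, and $u^{J+1}$ is not among them.

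Put $\tau:=w^2-1$, so that $\tau\circ\gamma_j=4t(t-1)$. By Lemma 3.4, there is $R_i\in\Pi_{K-1}$ such that $H_i:=H_i^0-\tau R_i$ satisfies $H_i\circ\gamma_j\equiv0\pmod{t^K}$ for all $j$. Indeed, on each line we prescribe $K-1$ Taylor coefficients at $0$ and one value at $1$.

The curve $\mathcal C:=V(H_1,\dots,H_{d-1})$ meets $\tau=0$ transversally in $2e_1\cdots e_{d-1}$ real points, which we call *base points*. Through each of them passes a smooth real arc of $\mathcal C$ parametrized by $\tau$. At $v_j$, for $j\le J$, this arc agrees with $Y_j$ modulo $\tau^K$, so $\chi=O(\tau^K)$ along it. At the other base points, $\chi$ takes finitely many values $\lambda>0$.

Put
$$R(\theta):=M\prod_{a=1}^{K-1}(\theta-a),\qquad h(\theta):=\prod_{a=1}^{b-K}\Big(1-\frac{\theta}{aM'}\Big).$$
For large $M$, each polynomial $\theta^K+\lambda R$ has $K$ simple real roots. If $M'$ is then taken large, each $\theta^Kh+\lambda R$ has $b$ simple real roots. Of these, $K$ are near the previous roots, and the others have $\theta/M'$ near $1,\dots,b-K$.

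For small $\eta>0$, let $H_d$ be a suitable constant multiple of
$$\theta^Kh(\theta)+\chi R(\theta),\qquad\theta=\tau/\eta.$$
The second term has degree at most $8m_0+12<e_d$, so $H_d$ has the required leading form. On an arc through a base point other than a vertex, $H_d$ has $b$ simple real zeros. On the arc through $v_j$, it is a multiple of $\theta^K(h(\theta)+O(\eta^K))$ for bounded $\theta$. There it has a zero of order exactly $K$ at $v_j$, and $b-K$ simple real zeros.

These multiplicities add up to $e_1\cdots e_d$. By Bézout's theorem, there are no other common zeros. Let $Z$ be the set of simple zeros. The stated isomorphism follows.

Finally, no line $Y_j$ lies in $\mathcal C$. For $j<J$ this is because $\mathcal C$ is smooth at $v_{j+1}$ with tangent $Y_{j+1}$, and for $j=J$ it is because $v_{J+1}\notin\mathcal C$. Thus $\mathcal C\cap Y$ is finite. The points of $Z$ differ from the vertices and tend to base points as $\eta\to0$. Hence $Z\cap Y=\emptyset$ for small $\eta$. □

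The next lemma describes exactly what vanishing on $Z$ imposes on the lines.

**Lemma 3.6.** *There are polynomials $U_j(t)$ with $U_j(0)\ne0$ and the following property. A tuple $(f_j)\in\mathcal Y_n$ is the restriction of some $f\in\Pi_n$ vanishing on $Z$ if and only if*
$$U_jf_j\equiv a_j+c_jt^{K-1}-c_{j+1}(t+t^2+\dots+t^{K-1})\pmod{t^K},\qquad1\le j\le J,\tag{3.11}$$
*for some real numbers $a_j,c_j$, where the first and last of $c_1,\dots,c_{J+1}$ are zero.*

*Proof.* We first recall Cayley–Bacharach duality [10] in this setting. The monomials $\xi^\beta$ with all $\beta_i<e_i$ form a basis of $\mathcal A$. Reduction of any other monomial lowers its degree. Let $\lambda$ be the coefficient of the top basis monomial, which has degree $n+K-1$ by (3.10).

The form $\lambda(fg)$ vanishes on pairs of basis monomials of smaller total degree. In total degree $n+K-1$, it pairs each basis monomial only with its complement. So the form is nondegenerate. The images of $\Pi_n$ and $\Pi_{K-2}$ are orthogonal and have complementary dimensions. Each is therefore the annihilator of the other.

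On the $j$-th local factor of $\mathcal A$, we can write $\lambda(\phi)=[t^{K-1}](U_j\phi)$. Nondegeneracy gives $U_j(0)\ne0$. By Lemma 3.4, the element $(0,(f_j\bmod t^K)_j)$ comes from $\Pi_n$ exactly when
$$\sum_j[t^{K-1}](U_jf_jg_j)=0\qquad\text{for all }(g_j)\in\mathcal Y_{K-2}.$$
Among tuples of degree less than $K$, the space $\mathcal Y_{K-2}$ is defined by the equations
$$[t^{K-1}]g_j=0\quad(1\le j\le J),\qquad g_j(0)-\sum_{i=0}^{K-2}[t^i]g_{j-1}=0\quad(2\le j\le J).$$
Taking linear combinations of these equations, with coefficients $a_j$ and $c_j$, gives (3.11). This proves necessity.

For sufficiency, we now have a polynomial in $\Pi_n$ that vanishes on $Z$ and has the desired restrictions modulo $t^K$. It remains to show that a tuple $\phi\in\mathcal Y_n$ with $t^K\mid\phi_j$ for all $j$ is the restriction of an element of $\sum_iH_i\Pi_{n-e_i}$.

We use a standard Koszul argument; compare [12]. On the projective closure $\bar Y$, let $\mathcal F$ be the ideal sheaf generated by the $H_i$. By Lemma 3.5, it equals $\mathcal O_{\bar Y}$ away from the vertices. By Lemmas 3.4 and 3.5, $\phi$ is a section of $\mathcal F(n)$. Consider
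$$\bigoplus_{i<i'}\mathcal O_{\bar Y}(n-e_i-e_{i'})\longrightarrow\bigoplus_i\mathcal O_{\bar Y}(n-e_i)\longrightarrow\mathcal F(n)\longrightarrow0.$$
The second map is onto, and its kernel $\mathcal N$ agrees with the image of the first map outside a finite set. Since $\bar Y$ is a chain of lines and $n-e_i-e_{i'}\ge0$, the first sheaf has $H^1=0$. On a curve this passes to quotients, and sheaves with finite support have no $H^1$. Hence $H^1(\mathcal N)=0$, and the second map is onto on global sections. Lemma 3.4 lifts the resulting coefficients to $\Pi_{n-e_i}$. □

**Theorem 3.4.** *Let $d\ge3$, let $n$ be even and sufficiently large, and put $\bar\alpha:=(K-1)^{-(J-1)}$. There is a feasible complete system of degree $n$ whose members are all supported on one finite set $S\subset\operatorname{int}\Xi$, and for which (3.6) holds for every small $\varepsilon>0$.*

*Proof.* Both $n$ and $K-1$ are even. Choose $q$ of degree $(n-K+1)/2$ with simple, real, nonzero roots, one of which is $1$. Put
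$$S:=Z\cup\{v_1,\dots,v_J\}\cup\{\gamma_j(z):2\le j\le J,\ q(z)=0\}.$$
Prescribe the moments of the uniform distribution $P^*$ on $S$. Let $I:=\{f\in\Pi_n:f|_S=0\}$.

*Step 1: the support is determined.* The polynomial $\chi\sum_iH_i^2$ is nonnegative, has degree at most $n$, and has real zero set $Y\cup Z$. Hence every $P\in\mathcal P$ is supported on $Y\cup Z$.

By Lemma 3.6, some $f\in I$ restricts to $t^{K+1}(t-1)^2$ on $Y_1$ and to zero on the other lines. This shows that $P(Y_1\setminus S)=0$.

For $j\ge2$, take $f_j=t^{K-1}q^2$ and $c_j=U_j(0)q(0)^2$, with all other constants in (3.11) equal to zero. Choose $f_{j-1}$ to be a multiple of $q$, of degree less than $K+\deg q$, that satisfies (3.11). Put zero on the remaining lines. All these polynomials vanish at $0$ and $1$, so Lemma 3.6 gives a corresponding $f\in I$. It is nonnegative on $Y_j$ and zero on later lines. By induction, $P(Y_j\setminus S)=0$ for all $j$.

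*Step 2: moving the atoms on one line.* Since $K+2\deg q=n+1$, a polynomial of degree at most $n$ is uniquely specified by arbitrary classes modulo $t^K$ and $q^2$. For $f\in I$, the constants $a_j$ in (3.11) vanish. For $2\le j\le J$ we therefore have the Hermite expansion
$$f_j=c_j(f)\,\phi_j-c_{j+1}(f)\,\omega_j+\sum_{q(z)=0}f_j'(z)\,h_z.$$
Here the polynomials $\phi_j,\omega_j,h_z$ do not depend on $f$, and they have the following properties:

- $\phi_j$ is a nonzero constant multiple of $t^{K-1}q^2$;
- $q^2$ divides $\omega_j$, and $\omega_j(t)=t/U_j(0)+O(t^2)$;
- $t^Kq$ divides $h_z$, and $h_z'$ equals one at $z$ and zero at the other roots of $q$.

By the implicit function theorem, there are analytic functions $y_z(s)=O(s^K)$ such that the positive measure
$$\nu(s):=\delta_s+\sum_{q(z)=0}\delta_{z+y_z(s)}$$
annihilates every $h_z$. The Jacobian with respect to $(y_z)$ is the identity at the origin. It follows that
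$$\int f_j\,d\nu(s)=c_j(f)A_j(s)-c_{j+1}(f)B_j(s),$$
where $A_j(s)=O(s^{K-1})$ and $B_j(s)=s/U_j(0)+O(s^2)$ are analytic.

*Step 3: cancellation along the chain.* Put $s_J:=s$. For $j=J,\dots,3$, solve
$$B_{j-1}(s_{j-1})=A_j(s_j),$$
which gives $s_{j-1}=O(|s_j|^{K-1})$. Let $\nu_s$ be the sum, over $2\le j\le J$, of the images of $\nu(s_j)$ under $\gamma_j$. Since $c_{J+1}=0$, the integrals telescope:
$$\int f\,d\nu_s=c_2(f)A_2(s_2)=O\big(|s|^{(K-1)^{J-1}}\big),\qquad f\in I.\tag{3.12}$$

We correct the other moments by changing weights on $S$. Let $\Theta:\Pi_n\to I$ be a linear projection with $\Theta1=0$. The functional $f\mapsto\int(f-\Theta f)\,d\nu_s$ vanishes on $I$. It is therefore represented by a signed measure $\sigma_s$ on $S$, which can be chosen bounded as $s\to0$.

For a small fixed $c>0$, the measure $P:=P^*+c(\nu_s-\sigma_s)$ is a probability measure, and
$$\mathbb E_P[f]-\mathbb E_{P^*}[f]=c\int\Theta f\,d\nu_s,\qquad f\in\Pi_n.$$
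By (3.12), its residual is $O(|s|^{1/\bar\alpha})$. It has mass at least $c$ at $\gamma_J(s)$, so $\mathbb E_P[d(\xi,S)]\gtrsim|s|$. Taking $s$ to be a small constant multiple of $\varepsilon^{\bar\alpha}$ proves (3.6). □

For fixed $d$, the number $(J-1)\log(K-1)$ has order $n^{d-1}\log n$. This completes the proof of Theorem 3.1.

**Remark 3.1.** In Theorem 3.4 the moments confine the support to $S$, but we do not claim that they determine the weights. Both constructions use atoms in special position and even $n$. They describe the worst case, and make no assertion about generic data.

## 4. Discrete approximation of DRO problems

We now pass from error bounds to convergence rates. Let $\Xi^{\rm N}\subset\Xi$ have $N$ points and mesh size $\beta_{\rm N}:=\max_{\xi\in\Xi}d(\xi,\Xi^{\rm N})$. The set $\mathcal P\cap\mathscr P(\Xi^{\rm N})$ can be empty, so some tolerance is needed.

Fix $L_\psi>0$ such that $|\operatorname{res}(P)-\operatorname{res}(Q)|\le L_\psi\mathsf{dl}_{\rm W}(P,Q)$, and put
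$$\mathcal P_{\rm N}:=\{P\in\mathscr P(\Xi^{\rm N}):\operatorname{res}(P)\le2L_\psi\beta_{\rm N}\}.\tag{4.1}$$
Let $X$ be a nonempty compact set. Let $f$ be continuous on $X\times\Xi$ and Lipschitz in $\xi$, uniformly in $x$. The optimal values of the DRO problem and its approximation are
$$\vartheta:=\min_{x\in X}\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)],\qquad\vartheta_{\rm N}:=\min_{x\in X}\sup_{P\in\mathcal P_{\rm N}}\mathbb E_P[f(x,\xi)].$$

**Theorem 4.1.** *(i) If $\alpha$ is admissible for (3.1), then for every $\Xi^{\rm N}$,*
$$|\vartheta_{\rm N}-\vartheta|\lesssim\mathbb H_{\rm W}(\mathcal P_{\rm N},\mathcal P)\lesssim\beta_{\rm N}^\alpha.$$

*(ii) Take $\mathcal P$, $S$ and $\bar\alpha$ from Theorem 3.3 or 3.4, and let $f(x,\xi)=d(\xi,S)$. For every $\Xi^{\rm N}$ with sufficiently small mesh size,*
$$\mathbb H_{\rm W}(\mathcal P_{\rm N},\mathcal P)\ge\vartheta_{\rm N}-\vartheta\gtrsim\beta_{\rm N}^{\bar\alpha}\gtrsim N^{-\bar\alpha/d}.$$

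*Proof.* Part (i). Moving all mass to nearest points of $\Xi^{\rm N}$ changes a measure by at most $\beta_{\rm N}$, and its residual by at most $L_\psi\beta_{\rm N}$. So each member of $\mathcal P$ is within $\beta_{\rm N}$ of $\mathcal P_{\rm N}$. The opposite deviation is $O(\beta_{\rm N}^\alpha)$ by admissibility. The estimate for the values follows from the Lipschitz property of $f$.

Part (ii). Here $\vartheta=0$. Take $P_\varepsilon$ from (3.6) with $\varepsilon=L_\psi\beta_{\rm N}$, and move its mass to nearest points of $\Xi^{\rm N}$. The result lies in $\mathcal P_{\rm N}$. Its expected loss is at least $c\beta_{\rm N}^{\bar\alpha}-\beta_{\rm N}$ for some $c>0$, and $\bar\alpha<1$. Finally, $N\beta_{\rm N}^d\gtrsim1$ because $\Xi$ has positive volume. □

For a fixed feasible polynomial moment system, the scheme (4.1) therefore reaches accuracy $\epsilon$ with a number of evenly spread points that is polynomial in $1/\epsilon$, without any regularity condition. For complete systems of large even degree $n$, the worst-case degree of this polynomial is $2^{\Theta(n)}$ in the plane and $n^{\Theta(n^{d-1})}$ in each dimension $d\ge3$.
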